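# Algorithmic Decision-Making Captured by Human Guardrails

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst who clips an algorithm's price to an interval containing the optimal price can only improve it. We ask whether this remains true when the algorithm is retrained on the clipped prices. For least-squares pricing, we prove that the recommendations converge almost surely, from every initial history, to the set of self-confirming prices, provided that the guardrail varies and is nonnegatively correlated with demand. An arbitrarily rare override can then pull the algorithm into the cap, until the cap sets the price in almost every period. We derive three consequences. (1) A cap that is never wrong can multiply the long-run loss by an arbitrarily large factor. (2) Even a weakly informative cap attracts the price to within a distance that does not depend on how generous the cap is. (3) Price matching lowers long-run revenue against a passive competitor and leads a competitor with vanishing adaptive regret to the collusive price.

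## 1. Introduction

A fuel retailer takes its daily price from a software package. On most days the station manager accepts the recommendation. Now and then she knows something that the software does not, such as a road closure or a discount across the street, and she caps the price. The price at the pump and the volume sold then enter the sales record, from which the software estimates the next day's demand curve.

Chen, Hu, and Li (2022) model the first half of this routine. They take the distribution of the recommendation as given and study when clipping it reduces the expected loss. Their starting point is that a bound on the correct side of the optimal decision cannot hurt, so an overly generous cap is at worst useless. They also show that price matching can correct an algorithm that ignores competition.

We add the second half and ask: *Does a guardrail that improves every decision remain beneficial when the algorithm learns from the improved decisions?*

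It need not. The manager lowers the price on weak days, so the record associates low prices with low sales. The algorithm underestimates price sensitivity and raises its recommendation, and the cap then binds more often. Making overrides rare does not help. If the cost of exploration vanishes, overrides are the only lasting source of price variation, and their frequency cancels out of the regression slope.

The difficulty is that the algorithm's own movement also creates price variation, which pulls the estimate back toward the truth. The two forces might produce cycles. Our main result, Theorem 1, rules this out without any contraction condition or bound on the size of the bias. Theorem 2 then gives conditions for *capture*, meaning that the average distance between the price and the cap tends to zero. We study three cases.

- **The cap is always valid.** Every override helps on the day it is made, yet the firm ends up charging the cap. With a constant safety margin and an initial override probability $\delta$, the loss can grow by any factor below $(1-\delta)/\delta$, and this bound is sharp.
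- **The cap is weakly informative.** For a log-concave cap, the long-run price lies within a fixed number of standard deviations of the mean cap, however far that is from the optimal price.
- **The cap is a competitor's price.** Against a passive competitor, the firm becomes a pure follower and earns less than it would without the guardrail. Against a learning competitor, matching an arbitrarily small fraction of promotional prices leads both firms to the collusive price.

## 2. Related Literature

The first related stream concerns human intervention in algorithmic pricing. The clipping rule and the price-matching model come from Chen, Hu, and Li (2022), whose training data do not depend on the guardrail. Chen, Cohen, Miao, and Wang (2026) let overrides affect subsequent learning. According to the public summary of their paper, on which we rely, oversight helps when human judgment is distinct and not too biased. In our first use case, the harm arises although no override is ever a mistake.

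It is well known that informed discretion makes prices endogenous (Phillips et al. 2015) and that random price shocks can serve as instruments (Nambiar et al. 2019). Harmful feedback between decisions and estimates appears in Cooper et al. (2006), and Perdomo et al. (2020) study fixed points of retraining. Least-squares prices can also stick at a bound for lack of exploration (den Boer and Zwart 2014). Our algorithm explores enough to be consistent without the guardrail.

The second stream concerns misspecified learning. Our self-confirming prices are a least-squares version of the Berk–Nash equilibria of Esponda and Pouzo (2016). Convergence to such points can fail (Nyarko 1991, Esponda et al. 2021). Heidhues et al. (2021) prove convergence for a model with a one-dimensional belief, and Esponda et al. (2021) give general tools for finitely many actions. Like them, we use stochastic approximation. Our problem has a continuum of actions, two estimated coefficients, and three-dimensional mean dynamics. The new ingredient is an identity that combines least squares with the nearest-point property of clipping.

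The third stream studies algorithms that ignore competitors (Cooper et al. 2015). Baek et al. (2026) obtain supracompetitive prices in a fluid limit, using forward-invariant directions of price movement; Step 3 of our main proof is similar in spirit. Wu and Zeevi (2026) prove convergence to Nash prices under persistent exploration. Light and Wang (2026) treat correlated experiments under stability conditions on demand. Baek et al. and Light and Wang also describe work by Yang et al. that identifies price imitation as a source of collusion.

The idea that matching softens competition goes back at least to Salop (1986). Wang et al. (2023) study simple pricing rules facing a learner, and Arunachaleswaran et al. (2025) obtain high prices when a seller optimizes against a no-regret algorithm. In our Theorem 5, the matching firm knows no demand parameters and does not act strategically. The limit is nevertheless exactly the collusive price, from every initial history.

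## 3. An Analytical Framework for Retraining on Safeguarded Decisions

In period $t$, a firm charges $p_t\in\mathcal P=[\underline p,\bar p]$ and observes demand
$$d_t=\alpha-\beta p_t+\eta_t,$$
where $\beta>0$ and $\mathbb E\eta_t=0$. Costs are normalized to zero, so the best fixed price is $p^\circ=\alpha/(2\beta)$. We assume $0\le\underline p<p^\circ<\bar p<\alpha/\beta$ and write $I=[p^\circ,\bar p]$.

**Algorithmic decision.** After period $t$, the algorithm regresses demand on price and a constant, using the whole record. Let $m_t$ and $D_t$ be the average price and demand, and let $-\hat\beta_t$ be the fitted slope. The recommendation $a_{t+1}$ maximizes fitted revenue over $\mathcal P$. When $D_t>0$, it equals $G(m_t,D_t,\hat\beta_t)$, where
$$
G(m,D,\hat\beta)=\begin{cases}\text{the point of }\mathcal P\text{ nearest to }\dfrac m2+\dfrac{D}{2\hat\beta},&\hat\beta>0,\\[2mm] \bar p,&\hat\beta\le0.\end{cases}\tag{1}
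$$
On $\{D>0\}$, the function $G$ is locally Lipschitz and nonincreasing in $\hat\beta$. To explore, the algorithm may submit a proposal $\tilde a_t\in\mathcal P$ that differs from $a_t$. The record may begin with any finite list of observations containing two distinct prices.

**Human knowledge.** The analyst supplies an interval $[L_t,U_t]\subseteq\mathcal P$, which may reflect information about $\eta_t$. The triples $(\eta_t,L_t,U_t)$ are i.i.d., and each is independent of the past and of $\tilde a_t$. We assume that $\mathbb E[\eta^2\mid L,U]$ is bounded. The case of no guardrail is $[L,U]=\mathcal P$.

**Safeguarded decision.** The firm charges and records $p_t=\min\{\max\{\tilde a_t,L_t\},U_t\}$. For a fixed proposal $a$, define
$$P(a)=\min\{\max\{a,L\},U\},$$
$$u(a)=\mathbb EP(a),\qquad v(a)=\operatorname{Var}P(a),\qquad c(a)=\operatorname{Cov}(P(a),\eta).$$

**Assumption 1.** *(i) $c(a)\ge0$ for all $a\in\mathcal P$. (ii) $v(a)>0$ for all $a\in I$.*

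Part (i) says that the analyst does not systematically move prices against demand. Part (ii) holds whenever $0<\mathbb P(U<p^\circ)<1$, however small this probability is.

**Assumption 2.** *Let $J_t=\sum_{s\le t}(p_s-m_t)^2$. Almost surely, $\frac1t\sum_{s\le t}|\tilde a_s-a_s|\to0$ and $J_t/\log^2t\to\infty$.*

For example, the algorithm may propose a uniformly random price with probability $t^{-1/2}$. Under Assumption 1(ii), or with no guardrail, those periods alone contribute order $\sqrt t$ to $J_t$.

**Lemma 1.** *Under Assumptions 1(i) and 2, $\liminf a_t\ge p^\circ$ almost surely. If $c\equiv0$, as it is with no guardrail, then $a_t\to p^\circ$ almost surely.*

If the recommendation were frozen at $a\in I$, retraining on a long record would return
$$T(a)=G\Big(u(a),\ \alpha-\beta u(a),\ \beta-\frac{c(a)}{v(a)}\Big).\tag{2}$$
We call $a$ *self-confirming* if $T(a)=a$, and write $\mathcal E$ for the set of such prices.

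**Theorem 1 (Global convergence).** *Suppose Assumptions 1 and 2 hold. Almost surely, every limit point of $(a_t)$ belongs to $\mathcal E$. If $\mathcal E$ contains no interval of positive length, then $a_t$ converges almost surely.*

The proof rests on a no-overshoot property of the mean dynamics. While the average price is rising, the recommendation cannot climb through a price $b$ with $T(b)<b$. It can overshoot on the way down, but the one-sided barrier is enough to exclude cycles.

Theorem 1 reduces the long-run problem to the scalar map (2). The bias in that map is the ratio $c/v$, which need not be small when overrides are rare.

**Theorem 2 (Capture).** *Suppose Assumptions 1 and 2 hold, and $c\ge\kappa v$ on $I$ for some $\kappa>0$. Let*
$$p_\kappa=\frac{\alpha-\kappa\,\mathbb EU}{2(\beta-\kappa)}\quad\text{if }\kappa<\beta,\qquad p_\kappa=\infty\quad\text{if }\kappa\ge\beta.$$
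*Then every self-confirming price is at least $\min\{p_\kappa,\bar p\}$. If $U\le p_\kappa$ almost surely, then*
$$\frac1t\sum_{s\le t}(U_s-p_s)\to0\quad\text{almost surely.}$$

The constant $\kappa$ measures how much expected demand rises when the analyst raises her bounds by one unit.

**Lemma 2.** *Suppose $L$ and $U$ are nondecreasing functions of a real signal $Z$, and let $h=\mathbb E[\eta\mid Z]$. If $h-\kappa L$ and $h-\kappa U$ are nondecreasing in $Z$ for some $\kappa>0$, then $c\ge\kappa v$ on $\mathcal P$.*

## 4. Three Use Cases on Retraining under a Guardrail

Section 4.1 considers an analyst who is never wrong, Section 4.2 one who knows very little, and Section 4.3 one who matches a competitor. Except in Section 4.3.2, we take $L=\underline p$ and impose Assumption 2 both with and without the guardrail. Throughout, $\epsilon_t$ denotes i.i.d. noise with mean zero and finite variance, independent of everything determined before demand is realized.

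### 4.1. Caps That Are Always Valid

Let $\eta_t=2\beta(p_t^*-p^\circ)+\epsilon_t$, where $p_t^*\in\mathcal P$ has mean $p^\circ$. The pairs $(p_t^*,U_t)$ are i.i.d. and independent of the past and of the proposal. Then $p_t^*$ is the optimal price in period $t$, and charging $p$ loses $\beta(p-p_t^*)^2$ in expected revenue.

Suppose that $U_t\ge p_t^*$ always. Every override then strictly reduces the loss in the period in which it occurs.

**Theorem 3 (A valid cap can be harmful).** *Suppose $\delta=\mathbb P(U<p^\circ)>0$ and $\mathbb E[p^*\mid U]-U/2$ is nondecreasing in $U$.*

*(i) Almost surely, $a_t\to\bar p$ and the average loss converges to $\beta\,\mathbb E(U-p^*)^2$. If $\mathbb P(U<\bar p)=1$, the fraction of overridden periods tends to one. Without the guardrail, the average loss converges to $\beta\operatorname{Var}(p^*)$.*

*(ii) If $U=p^*+\Delta$ for a constant $\Delta>0$, the guardrail is harmful exactly when $\Delta^2>\operatorname{Var}(p^*)$. Over such instances with a given $\delta$, the supremum of the ratio of the loss with the guardrail to the loss without it is $(1-\delta)/\delta$.*

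The monotonicity condition says that when the analyst raises her cap by a dollar, the expected optimal price rises by at least fifty cents. Her safety margin then becomes the firm's pricing error. As long as the cap sometimes binds at $p^\circ$, a larger constant margin gives a larger loss.

**Example 1.** Let $\alpha=20$, $\beta=1$, and $\mathcal P=[0,15]$, so that $p^\circ=10$. The optimal price is $10.05$ on 99% of days and $5.05$ on the others. The cap is $p^*+4$, and the maximal expected revenue is about $100$.

| Policy | Override frequency | Average loss |
|---|---|---|
| Retrained algorithm, no guardrail | 0 | 0.25 |
| Recommendation frozen at $p^\circ$, with guardrail | 1% | 0.16 |
| Retrained algorithm, with guardrail | 100% | 16 |

### 4.2. Weakly Informative Caps

When $\kappa$ is small, capture may be incomplete. Theorem 1 still lets us bound the gap between the cap and the price, without identifying which self-confirming price is reached.

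**Theorem 4.** *Suppose $U$ has a log-concave density with standard deviation $\sigma$, and $\mathbb P(U<p^\circ)>0$. If $\mathbb E[\eta\mid U]-\kappa U$ is nondecreasing for some $\kappa\in(0,\beta)$, then almost surely*
$$\limsup_{t\to\infty}\frac1t\sum_{s\le t}(U_s-p_s)\le\frac{e\beta}{\kappa}\,\sigma.$$

The bound does not involve the distance between the cap and $p^\circ$. Consider truncated normal caps that concentrate at a level $\bar U\in(p^\circ,\bar p)$, with $\kappa$ fixed. As $\sigma\to0$, the long-run average price tends to $\bar U$. Under the deterministic cap $\bar U$, by contrast, Lemma 1 gives the long-run price $p^\circ$.

### 4.3. Price Matching

Let demand be $d_t=\alpha_0-\beta p_t+\gamma p_t'+\epsilon_t$, where $p_t'$ is a competitor's price, $\alpha_0>0$, and $0<\gamma<\beta$. The analyst uses $p_t'$ as her cap. The best response, Nash price, and collusive price are
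$$BR(x)=\frac{\alpha_0+\gamma x}{2\beta},\qquad p_{NE}=\frac{\alpha_0}{2\beta-\gamma},\qquad p_C=\frac{\alpha_0}{2(\beta-\gamma)}.$$

#### 4.3.1. A Passive Competitor

Let $p_t'\in\mathcal P$ be i.i.d. with mean $\mu$ and variance $\sigma^2>0$. We apply the model of Section 3 with $\alpha=\alpha_0+\gamma\mu$ and $\eta_t=\gamma(p_t'-\mu)+\epsilon_t$, so that $p^\circ=BR(\mu)$.

**Proposition 1.** *Suppose $p'\le p_C$ almost surely and $\mathbb P(p'<p^\circ)>0$. Then, almost surely, $a_t\to\min\{p_C,\bar p\}$ and $\frac1t\sum_{s\le t}|p_s-p_s'|\to0$. The guardrail lowers long-run average revenue by exactly*
$$\beta(\mu-p^\circ)^2+(\beta-\gamma)\sigma^2>0.$$

If the competitor never prices below $p_{NE}$, then $BR(p_t')\le p_t'$. Each match therefore raises that period's expected revenue, in line with Theorem 1 of Chen, Hu, and Li (2022). An audit of individual overrides would approve all of them, although the policy loses money.

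#### 4.3.2. A Learning Competitor

A competitor that learns falls outside the i.i.d. model and needs a separate argument. Here we assume $\underline p\le p_{NE}$ and $p_C\le\bar p<2p_C$ in place of the earlier conditions on $\mathcal P$.

In a set of periods with limiting frequency $\delta\in(0,1)$, the competitor runs a promotion at a price in $[0,z]$, where $z<\underline p$. In the other periods, which we call *regular*, it chooses $p_t'\in\mathcal P$. The firm does not explore. It charges $p_t=\min\{a_t,p_t'\}$, so it also matches promotions.

With symmetric demand, the competitor's expected revenue from price $q$ is
$$r(a_t,q)=q\,(\alpha_0-\beta q+\gamma\min\{a_t,q\}).$$

**Assumption 3.** *Almost surely,*
$$\max_{1\le i\le j\le t}\ \max_{q\in\mathcal P}\ \sum_{\substack{i\le s\le j\\ s\text{ regular}}}\big[r(a_s,q)-r(a_s,p_s')\big]\le o(t).$$

This is vanishing adaptive regret (Hazan and Seshadhri 2009), and it requires no knowledge of the matching rule. With bounded revenue observations, for example, the competitor can run Exp3.P (Auer et al. 2002) on increasingly fine grids, restarting whenever the number of regular periods is a perfect square.

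**Theorem 5 (Collusion through one guardrail).** *Under Assumption 3, for every $\delta\in(0,1)$ and every initial record, almost surely $a_t\to p_C$ and*
$$\frac1t\sum_{s\le t,\ s\text{ regular}}\big(|p_s-p_C|+|p_s'-p_C|\big)\to0.$$

Matching teaches the competitor that undercutting does not pay. Matched promotions teach the firm's algorithm the demand curve along which both prices move together. Without the guardrail, this outcome is impossible for a no-regret competitor, since $BR(p_C)<p_C$.

## 5. Conclusion

A guardrail affects both the current price and the data used to compute later prices. We have characterized the long-run effect for least-squares pricing and shown that it can reverse the immediate benefit.

In the model of Section 3, the standard instrumental-variable remedy works without suspending the guardrail. In periods $1,4,9,\dots$, let the algorithm propose $\underline p$ and $\bar p$ alternately. Estimate the slope by the difference in average demand between these two groups, divided by the difference in average price charged. If $\mathbb EU>\mathbb EL$, this estimate converges to $-\beta$ by the strong law. Equation (1) then gives $a_t\to p^\circ$, and a valid guardrail is again harmless.

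Three questions remain open. First, we prove no rate, and capture may be slow when overrides are rare and old data are never discarded. Second, our proof uses linear demand for a single product and Assumption 1(i). Third, Theorem 5 does not settle the case of a competitor that itself runs least squares on its whole record.

## Appendix A. Proofs in Section 3

We use the martingale strong law: a square-integrable martingale with predictable quadratic variation $Q_t$ is almost surely $o(Q_t)+O(1)$ (Williams 1991, Chapter 12).

Together with Assumption 2, it gives an averaging rule. Let $g_s(a)$ be a fixed bounded function of $a$ and the exogenous variables of period $s$, uniformly Lipschitz in $a$, with mean $\bar g(a)$. Then
$$\frac1t\sum_{s\le t}\big[g_s(\tilde a_s)-\bar g(a_s)\big]\to0\quad\text{almost surely.}\tag{3}$$
The initial observations affect only finitely many terms in the sums below.

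**Proof of Lemma 1.** Let $\xi_s=p_s-m_{s-1}$, and let $\bar\eta_s$ be the average of $\eta_1,\dots,\eta_s$. The updating formulas for sample covariances give $\hat\beta_t=\beta-H_t/J_t$, where
$$J_t=\sum_{s=2}^t\frac{s-1}{s}\,\xi_s^2,\qquad H_t=\sum_{s=2}^t\frac{s-1}{s}\,\xi_s(\eta_s-\bar\eta_{s-1}).$$

Write $\mathbb E_s$ for expectation given the past and $\tilde a_s$. Then $\mathbb E_s[\xi_s\eta_s]=c(\tilde a_s)$. Both $\mathbb E_s[\xi_s^2\eta_s^2]$ and $\mathbb E_s[\xi_s^4]$ are at most a constant times $\mathbb E_s[\xi_s^2]$.

The strong law applied to $\sum_s(\xi_s^2-\mathbb E_s\xi_s^2)$ shows that $\sum_{s\le t}\mathbb E_s\xi_s^2=O(J_t)$. A second application gives
$$\sum_{s=2}^t\frac{s-1}{s}\big(\xi_s\eta_s-c(\tilde a_s)\big)=o(J_t).$$
By the law of the iterated logarithm, $\sum_{s\le t}\bar\eta_s^2=O(\log t\,\log\log t)=o(J_t)$. The Cauchy–Schwarz inequality therefore gives $\sum_{s\le t}|\xi_s\bar\eta_{s-1}|=o(J_t)$.

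Since $c\ge0$, we obtain $\hat\beta_t\le\beta+o(1)$, with equality if $c\equiv0$. Moreover, $D_t=\alpha-\beta m_t+\bar\eta_t$ is eventually bounded away from zero. Both claims now follow from (1) and $G(m,\alpha-\beta m,\beta)=p^\circ$. ∎

**Proof of Theorem 1.**

*Step 1: Mean dynamics.* Define the Lipschitz function
$$f(a)=\mathbb E\big[(P(a),\,P(a)^2,\,P(a)\eta)\big],$$
and let $K$ be the convex hull of $f(I)$. For $w=(m,S,C)\in K$, put $V=S-m^2$. On $K$ we have $C\ge0$ and, by concavity, $V\ge\min_Iv>0$. Hence
$$A(w)=G(m,\ \alpha-\beta m,\ \beta-C/V)$$
is a Lipschitz map from $K$ to $I$, and $T=A\circ f$.

Let $w_t=\frac1t\sum_{s\le t}f(\max\{a_s,p^\circ\})\in K$. By the strong law, Assumption 2, and Lemma 1, the sample average of $(p_s,p_s^2,p_s\eta_s)$ differs from $w_t$ by $o(1)$. Thus, almost surely,
$$a_{t+1}=A(w_t)+o(1),\qquad w_{t+1}-w_t=\frac{f(A(w_t))-w_t+o(1)}{t+1}.$$
Fix such a sample path. The associated differential equation is
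$$\dot w=f(A(w))-w,\tag{4}$$
with $A$ extended to $\mathbb R^3$ by projection onto $K$.

We use the following facts about bounded recursions of this form with a Lipschitz vector field (Benaïm 1999, Propositions 4.1 and 5.3, Lemma 5.2, and Theorem 5.7).

- The set $\Omega$ of limit points of $(w_t)$ is nonempty, compact, and connected.
- Each point of $\Omega$ lies on a solution of (4) that stays in $\Omega$ for all real times.
- No nonempty, proper, relatively open subset of $\Omega$ has its closure mapped into it by the time-one map.

Applying the last fact to $\{\Gamma<\ell\}$ gives a no-crossing principle.

> **(N)** Let $\Gamma$ be continuous on $\Omega$. If every solution in $\Omega$ with $\Gamma(w(0))\le\ell$ satisfies $\Gamma(w(1))<\ell$, then $\ell\notin\Gamma(\Omega)$.

Write $y=u(A(w))$ and $x=y-m$, so that $\dot m=x$. We will show that $x=0$ on $\Omega$.

*Step 2: The key identity.* For $b\in(p^\circ,\bar p)$ and $w\in K$, define
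$$\lambda=2\beta b-\alpha>0,\qquad Y=2b-m,\qquad N=2bm-S,$$
$$\Psi_b(w)=C-\frac{\lambda V}{Y}=C-\lambda m+\frac{\lambda N}{Y},\qquad \phi(b)=\Psi_b(f(b)).$$
Note that $Y\ge2p^\circ-\bar p>0$. The derivative of fitted revenue at $b$ is $Y\Psi_b(w)/V$, so $\Psi_b(w)$ has the sign of $A(w)-b$. Also,
$$\partial_b\Psi_b=-2V(\alpha-\beta m)/Y^2$$
is negative and bounded away from zero.

Let $N^*$ and $Y^*$ be the values of $N$ and $Y$ at $w=f(b)$. Put $R=N^*-N$ and $\pi=N^*/Y^*$. We claim that
$$R\ge0,\qquad\pi\ge0.\tag{5}$$
At $w=f(a)$, we have $N=b^2-\mathbb E(P(a)-b)^2$. This is largest when $a=b$, because $P(b)$ is the point of $[L,U]$ nearest to $b$. Since $N$ is linear in $w$, it follows that $R\ge0$ on $K$. Further, $N^*=\mathbb E[P(b)(2b-P(b))]\ge0$, because $0\le P(b)<2b$. This proves (5).

Now consider a time at which $A(w)=b$. Holding $b$ fixed, we have $\Psi_b=0$, $\dot C=c(b)-C$, $\dot N=R$, and $\dot Y=-x$. Therefore
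$$\dot\Psi_b=c(b)-C-\lambda x+\lambda\Big(\frac RY+\frac{Nx}{Y^2}\Big),$$
$$\phi(b)=\phi(b)-\Psi_b=c(b)-C-\lambda x+\lambda\Big(\pi-\frac NY\Big).$$
Since $Y^*=Y-x$, we have $\pi-N/Y=(R+\pi x)/Y$. Subtracting the two displays gives
$$\boxed{\ \dot\Psi_b=\phi(b)-\frac{\lambda}{Y^2}\,x\,(R+\pi x)\ }\tag{6}$$

The function $u$ is nondecreasing and 1-Lipschitz, but it may have flat pieces. Call $b\in(p^\circ,\bar p)$ *simple* if no other point of $I$ has the same value of $u$. For simple $b$, the quantities $\Psi_b(w)$ and $y-u(b)$ have the same sign. The remaining points of $I$ account for only countably many values of $u$.

Along a solution, $y$ is Lipschitz, so $\dot y=0$ at almost every time at which $y$ takes one of those countably many values. At almost every other time, we may differentiate $\Psi_{A(w)}(w)=0$. Consequently, at almost every time, either $\dot y=0$, or $b=A(w)$ is simple and
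$$\dot y=\omega\Big[\phi(b)-\frac{\lambda}{Y^2}\,x\,(R+\pi x)\Big]\quad\text{for some }\omega\in(0,\bar\omega],\tag{7}$$
where $\bar\omega$ is a constant.

*Step 3: No overshoot.* Let $\Lambda=\max\{m,y\}$, and write $\Lambda(\Omega)=[\Lambda_-,\Lambda_+]$. We show that
$$\phi(b)\ge0\quad\text{whenever }b\text{ is simple and }u(b)\in[\Lambda_-,\Lambda_+].\tag{8}$$

Let $b$ be simple with $\phi(b)<0$, and put $\ell=u(b)$. Take a solution with $\Lambda\le\ell$ at time zero, so that $\Psi_b\le0$ and $m\le\ell$ initially.

Whenever $\Psi_b=0$ and $m\le\ell$, we have $x\ge0$, and (5) and (6) give $\dot\Psi_b\le\phi(b)<0$. Thus $\Psi_b<0$ at all small positive times. Suppose $\Psi_b$ has a first positive zero $\tau$. On $(0,\tau)$ we have $\dot m<\ell-m$, so $m(\tau)<\ell$. Hence $\dot\Psi_b(\tau)<0$, which is impossible at a zero approached from below.

It follows that $y<\ell$ and $m<\ell$ at all positive times. By (N), $\ell\notin\Lambda(\Omega)$. This proves (8).

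*Step 4: The average price does not fall on $\Omega$.* Let $\Gamma=m-\max\{y,\Lambda_-\}$, and consider a solution in $\Omega$. At almost every time with $\Gamma>0$, one of two cases holds.

- The derivative of $\max\{y,\Lambda_-\}$ is zero. Then $\dot\Gamma=x\le-\Gamma$.
- We have $\Lambda_-<y<m\le\Lambda_+$, and (7) applies. Then $x=-\Gamma$. By (5), (7), and (8), $\dot y\ge-k\Gamma^2$ for a constant $k>0$.

In both cases, $\dot\Gamma\le-\Gamma+k\Gamma^2$. For $0<\ell<1/(2k)$, the inequality $\Gamma(w(0))\le\ell$ therefore implies $\Gamma(w(1))\le\ell e^{-1/2}$. By (N), the interval $\Gamma(\Omega)$ is disjoint from $(0,1/(2k))$.

This interval cannot lie in $[1/(2k),\infty)$, since then $\dot m\le-1/(2k)$ forever. Hence $\Gamma\le0$ on $\Omega$. If $y<m$ at some point of $\Omega$, it follows that $m\le\Lambda_-$ there. A short time later, $y<m<\Lambda_-$, which contradicts the definition of $\Lambda_-$. Thus $x\ge0$ on $\Omega$.

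*Step 5: The average price does not rise on $\Omega$.* Suppose $x>0$ at some point of $\Omega$. Along the solution through that point, $m$ is nondecreasing and has limits $m_-<m_+$ at times $-\infty$ and $+\infty$. The function $x$ is Lipschitz and integrable, so it tends to zero at both ends. Hence $y$ also runs from $m_-$ to $m_+$.

There is therefore a set of times of positive measure at which $m_-<y<m_+$ and $\dot y>0$. By (5), (7), and $x\ge0$, we obtain a simple $b$ with $\phi(b)>0$ and $\ell=u(b)\in m(\Omega)$.

We claim that $x>0$ at every point of $\Omega$ with $m=\ell$. Otherwise, some solution in $\Omega$ has $m=y=\ell$ at time zero. There $\Psi_b=0$, and $\dot\Psi_b=\phi(b)>0$ by (6). Just before time zero, we therefore have $y<\ell$, and $m\le y$ by Step 4. The inequalities $m<\ell$ and $\dot m<\ell-m$ on that interval imply $m(0)<\ell$, a contradiction.

By the claim, every solution in $\Omega$ with $m(0)\ge\ell$ has $m(1)>\ell$. Applying (N) to $-m$ gives $\ell\notin m(\Omega)$, again a contradiction. Thus $x=0$ on $\Omega$.

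*Step 6: Identification of the limits.* Along every solution in $\Omega$, the value $u(A(w))=m$ is constant. Since $P(a)$ is nondecreasing in $a$, the equality $u(a)=u(a')$ implies $P(a)=P(a')$ almost surely, and hence $f(a)=f(a')$. So $f(A(w))$ is constant along the solution.

The only solution of $\dot w=\text{constant}-w$ that is bounded for all real times is that constant. Therefore $w=f(A(w))$ on $\Omega$, and $A(\Omega)\subseteq\mathcal E$. The limit points of $(a_t)$ form the connected set $A(\Omega)$, which proves both statements. ∎

**Proof of Theorem 2.** By (2) and the monotonicity of $G$,
$$T(a)\ge G\big(u(a),\alpha-\beta u(a),\beta-\kappa\big).$$
If $\kappa\ge\beta$, the right-hand side is $\bar p$. Otherwise it is the point of $\mathcal P$ nearest to
$$\frac{\alpha-\kappa u(a)}{2(\beta-\kappa)},$$
a number that is at least $p_\kappa$ because $u(a)\le\mathbb EU$. This proves the first claim.

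If $U\le p_\kappa$, then $P(a)=U$ for every $a\in\mathcal E$. The second claim follows from Theorem 1 and (3). ∎

**Proof of Lemma 2.** Both $P(a)$ and $h=(h-\kappa U)+\kappa U$ are nondecreasing in $Z$. The variable $h-\kappa P(a)$ is the median of $h-\kappa L$, $h-\kappa a$, and $h-\kappa U$, so it is also nondecreasing. Two nondecreasing functions of one random variable have nonnegative covariance. Hence
$$c(a)-\kappa v(a)=\operatorname{Cov}\big(P(a),\,h-\kappa P(a)\big)\ge0.\qquad∎$$

## Appendix B. Proofs in Section 4

**Proof of Theorem 3.** (i) We have
$$\mathbb E[\eta\mid U]-\beta U=2\beta\big(\mathbb E[p^*\mid U]-U/2\big)-\alpha,$$
which is nondecreasing in $U$. Lemma 2 with $Z=U$ gives $c\ge\beta v$. Since $\mathbb EU\ge p^\circ$, we also have $0<\delta<1$. Thus Assumption 1 holds, and Theorems 1 and 2 give $a_t\to\bar p$.

The two limiting losses follow from (3) and Lemma 1. For every $\theta>0$, the periods with $\tilde a_s\le\bar p-\theta$ have frequency zero. The upper frequency of periods without an override is therefore at most $\mathbb P(U>\bar p-\theta)$. Letting $\theta\downarrow0$ gives the claim about overrides.

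(ii) The ratio of the losses is $\Delta^2/\operatorname{Var}(p^*)$. Cantelli's inequality gives
$$\delta\le\frac{\operatorname{Var}(p^*)}{\operatorname{Var}(p^*)+\Delta^2},$$
so the ratio is at most $(1-\delta)/\delta$.

For sharpness, let $p^*=p^\circ-(1-\delta)\theta$ with probability $\delta$, and $p^*=p^\circ+\delta\theta$ otherwise. Take $\theta>0$ small enough that $p^\circ\pm\theta\in\mathcal P$. Then $\operatorname{Var}(p^*)=\delta(1-\delta)\theta^2$. Every $\Delta\in(0,(1-\delta)\theta)$ gives $\mathbb P(U<p^\circ)=\delta$, and the ratio tends to $(1-\delta)/\delta$ as $\Delta\uparrow(1-\delta)\theta$. ∎

**Proof of Theorem 4.** Assumption 1(i) follows from Lemma 2. Part (ii) holds because $U$ has a density and $\mathbb P(U<p^\circ)>0$. By Theorem 1 and (3), it suffices to bound $g(a)=\mathbb E(U-a)^+$ for $a\in\mathcal E$.

Let $\mu=\mathbb EU$. If $a\ge\mu$, then $g(a)\le\frac12\mathbb E|U-\mu|\le\sigma/2$, which is within the bound.

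Suppose $a<\mu$. Then $T(a)=a<\bar p$, so $c(a)<\beta v(a)$ by (2). Put $W=(a-U)^+$, so that $P(a)=a-W$ and $\mathbb EW>0$. Since $W\cdot(U-a)^+=0$,
$$\operatorname{Cov}(P(a),U)=v(a)+g(a)\,\mathbb EW.$$
The monotonicity hypothesis gives $c(a)\ge\kappa\operatorname{Cov}(P(a),U)$. Together with $v(a)\le\mathbb EW^2$, this yields
$$g(a)\le\frac\beta\kappa\cdot\frac{\mathbb EW^2}{\mathbb EW}.$$

Let $F$ be the distribution function of $U$, and let $F_1(a)=\int_{-\infty}^aF=\mathbb EW$. For a log-concave density, $F_1$ is log-concave, so $F_1/F$ is nondecreasing (Bagnoli and Bergstrom 2005). Also, $F(\mu)\ge1/e$ (Lovász and Vempala 2007). Since $F_1(\mu)\le\sigma/2$,
$$\mathbb EW^2=2\int_{-\infty}^aF_1\le2\,\frac{F_1(\mu)}{F(\mu)}\int_{-\infty}^aF\le e\sigma\,\mathbb EW.\qquad∎$$

**Proof of Proposition 1.** Lemma 2 applies with $\kappa=\gamma$, and $p_\kappa=p_C$. Assumption 1(ii) holds because $p'$ is nonconstant and $\mathbb P(p'<p^\circ)>0$.

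By Theorem 2, every $a\in\mathcal E$ satisfies $P(a)=p'$. For such $a$, we have $u(a)=\mu$ and $c(a)/v(a)=\gamma$, so $T(a)=\min\{p_C,\bar p\}$. Theorems 1 and 2 give both convergence statements.

By (3), the long-run revenue with the guardrail is $\alpha_0\mu-(\beta-\gamma)(\mu^2+\sigma^2)$. Without it, Lemma 1 gives $\beta(p^\circ)^2$. Subtracting, and substituting $\alpha_0=2\beta p^\circ-\gamma\mu$, gives the stated difference. ∎

**Proof of Theorem 5.**

*Step 1: The competitor tracks its best reply.* For $q\ge0$, the function $r(a,q)+(\beta-\gamma)q^2$ is the minimum of a linear and a concave function of $q$, so it is concave. The one-sided derivatives of $r(a,\cdot)$ at $q=a$ show that its maximizer is
$$q^*(a)=\begin{cases}BR(a),&a\le p_{NE},\\ \min\{a,p_C\},&a\ge p_{NE}.\end{cases}$$
This point lies in $\mathcal P$, and
$$r(a,q^*(a))-r(a,q)\ge(\beta-\gamma)(q-q^*(a))^2.\tag{9}$$

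The firm's price is at most $z$ in promotional periods and at least $\underline p$ in regular periods. Its sample variance therefore has lower limit at least $\delta(1-\delta)(\underline p-z)^2$. Since $p_t'\ge p_t$, its expected demand is at least $\alpha_0-(\beta-\gamma)\bar p>0$. The sample averages of $\epsilon_s$ and $p_s\epsilon_s$ tend to zero.

By (1), the recommendation is thus, up to $o(1)$, a Lipschitz function of the sample averages of $(p_s,p_s^2,p_s',p_sp_s')$. For fixed $\theta\in(0,1)$, it follows that
$$|a_s-a_t|\le k\theta+o(1)\quad\text{for }t\le s\le(1+\theta)t,$$
where $k$ does not depend on $\theta$.

Apply Assumption 3 to this block with the comparator $q^*(a_t)$. Since $r$ is Lipschitz in $a$, the sum of $r(a_s,q^*(a_s))-r(a_s,p_s')$ over the regular periods of the block is at most $k'\theta^2t+o(t)$, with $k'$ independent of $\theta$. Summing over consecutive blocks shows that the upper time average of these terms is $O(\theta)$. Letting $\theta\downarrow0$ and using (9), we obtain
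$$\frac1t\sum_{s\le t,\ s\text{ regular}}|p_s'-q^*(a_s)|\to0.\tag{10}$$

*Step 2: The recommendation rises above the Nash price.* Form an idealized record by deleting the initial observations and the noise. In regular periods, replace $p_s'$ by $q^*(a_s)$ and $p_s$ by $\min\{a_s,q^*(a_s)\}$. By (10) and the variance bound, the recommendation computed from this record differs from $a_{t+1}$ by $o(1)$.

Define two decreasing lines,
$$\ell_C(p)=\alpha_0-(\beta-\gamma)p,\qquad \ell_S(p)=\alpha_0-\beta p+\gamma BR(p).$$
Both pass through $(p_{NE},\beta p_{NE})$, and the slope of $\ell_S$ lies strictly between $-\beta$ and $-(\beta-\gamma)$. The root of $\ell_C$ is $2p_C$. Writing $2p_S$ for the root of $\ell_S$, we therefore have $p_{NE}<p_S<p_C$.

In the idealized record, demand is a positive function of the firm's own price:
$$\bar d(p)=\begin{cases}\ell_C(p),&p\le z,\\ \max\{\ell_C(p),\ell_S(p)\},&p\ge\underline p.\end{cases}$$
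We claim that this record yields a recommendation of at least $p_S$ once it contains two distinct prices. This is clear if the fitted slope is nonnegative. Otherwise, write the fitted line as $\hat\beta(\zeta-p)$, and suppose that $\zeta<2p_S$.

Both $\ell_C(p)/(\zeta-p)$ and $\ell_S(p)/(\zeta-p)$ are strictly increasing for $p<\zeta$, because the roots of both lines exceed $\zeta$. Hence $\bar d(p)/(\zeta-p)$ is strictly increasing there as well. For $p\ge\zeta$, the residual $\bar d(p)-\hat\beta(\zeta-p)$ is positive. So there is a number $p_0$ such that the residual is negative at all observed prices below $p_0$ and positive at all observed prices above it.

Least-squares residuals are orthogonal to $p-p_0$. All observed prices must therefore equal $p_0$, a contradiction. This proves the claim, and so $\liminf a_t\ge p_S>p_{NE}$.

*Step 3: The limit.* For all large $s$, we now have $q^*(a_s)=\min\{a_s,p_C\}$, so the two idealized prices coincide. All but finitely many idealized observations therefore lie on $\ell_C$. Since the sample variance is bounded away from zero, the fitted line converges to $\ell_C$. Hence $a_t\to p_C$, and (10) gives the remaining statement. ∎
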